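\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{charter,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{thmtools,thm-restate}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\setlist[itemize]{leftmargin=*}
\newcommand{\D}{\mathcal{D}_n(\alpha,\beta)}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Steepness Threshold for Stable, Coalition-Proof\\ Fractional Matching under Strict Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Narang and Narahari showed that stable fractional matching mechanisms resist manipulation by coalitions on instances with the conditional mutual first preference property. That property restricts the agents' rankings. We ask how far the guarantee extends if rankings are arbitrary and only the shape of the cardinal utilities is restricted. Suppose that preferences are strict and that utilities, measured from the worst partner, shrink to at most an $\alpha$ fraction at each step down a man's list and to at most a $\beta$ fraction at each step down a woman's list. We prove that, with at least four agents per side, a stable and coalition-proof mechanism exists if and only if $\alpha+\beta\le 1$. Sufficiency follows by reweighting a rule of Gudmundsson, who also obtained necessity results for rules that use only rankings. Our main result is the lower bound for all cardinal mechanisms: when $\alpha+\beta>1$, every stable mechanism can be manipulated by one agent or by two men who both strictly gain. It needs no assumption of continuity, efficiency, symmetry or non-bossiness. We also show that the possibility disappears when ties are allowed. For all $\alpha,\beta>0$, no stable mechanism is then incentive compatible in sufficiently large markets, even for single agents and even if utilities take only four values.
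\end{abstract}

\section{Introduction}
Every two-sided market has a stable matching \cite{gs}, but no mechanism that always selects one makes honesty optimal for both sides \cite{roth}. These classical facts concern integral matchings. In the model of Caragiannis et al.\ \cite{cfkv}, agents have cardinal utilities and may divide their time among several partners. A pair blocks only if both members would gain by spending all their time together. A mechanism then has many more stable outcomes to choose from, so the conflict with incentives has to be examined again.

Narang and Narahari \cite{nn} found that the conflict persists for unrestricted utilities. They also identified a class on which it vanishes. An instance has the \emph{conditional mutual first preference} (CMFP) property if repeatedly deleting a man and a woman who rank each other first exhausts the market. At such an instance, no coalition can manipulate a stable mechanism. They asked which other classes admit stable and incentive compatible mechanisms.

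CMFP allows any intensities of preference but excludes most profiles of rankings. We study the opposite kind of class, which allows all rankings and limits intensities. For a two-parameter family of such classes, we determine exactly when resistance to coalitions is possible.

\subsection{Steep Utilities}
Subtract from an agent's utilities the value of the worst partner. We call the utilities \emph{$\gamma$-steep} if each step down the agent's list leaves at most a $\gamma$ fraction of the previous value. For example, $(8,4,2,0)$ is $\frac12$-steep. Such an agent is willing to give up any partner in return for a $\gamma$ share of a better one, whoever fills the remaining time.

Steepness allows the two sides to compromise. Suppose that first choices form a cycle. If each man needs only an $\alpha$ share of his first choice, and each woman only a $\beta$ share of hers, then all can be served when $\alpha+\beta\le1$.

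When $\alpha+\beta>1$ this compromise fails, but it is much less clear that every mechanism fails. A cardinal mechanism sees how close each agent is to leaving. It can compensate those agents with time spent with their second choices, charge the cost to agents who are more eager, or leave time unassigned to discourage false claims. A lower bound must exclude all such schemes, however small $\alpha+\beta-1$ is.

\subsection{Our Contributions}
For $\alpha,\beta\in(0,1)$, let $\D$ be the class of instances with $n$ agents per side, strict preferences, $\alpha$-steep men and $\beta$-steep women.
\begin{itemize}
\item Our main result, in Section \ref{sec:lower}, is that for $\alpha+\beta>1$ and $n\ge4$, every stable mechanism on $\D$ is manipulable by one agent or by two men. This holds even if all reports must stay inside $\D$. The main step is a lemma about arbitrary two-agent mechanisms with linear utilities.
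\item The bound is exact. For $\alpha+\beta\le1$, a weighted form of a known trading-cycle rule is stable and coalition-proof on $\D$ and on CMFP (Section \ref{sec:upper}).
\item For $n\ge4$, manipulations by single agents already give an impossibility on $\D$ in two cases: when $\alpha+\beta>1$ and the mechanism uses only rankings, and when $\alpha,\beta\ge6/7$ (Section \ref{sec:single}).
\item With ties, no degree of steepness suffices. For all $\alpha,\beta>0$ and all sufficiently large $n$, no stable mechanism is incentive compatible, even on instances with four fixed utility values (Section \ref{sec:ties}).
\end{itemize}
We do not determine the threshold for cardinal mechanisms that must resist only single agents under strict preferences.

\subsection{Relevant Work}
The closest work is by Gudmundsson \cite{gud14,gud19}. He studies rules that map rankings to lotteries over matchings, and defines stability and non-manipulability relative to a set of utility functions. For utilities with \emph{increasing differences}, these properties characterize his \emph{Compromises and Rewards} rule, which also has a group incentive property. The case $\alpha=\beta=\frac12$ of our positive result is in substance his, and we regard the weighted version as a routine extension. He further shows that increasing differences is essentially necessary in his framework. That conclusion does not cover the mechanisms of \cite{nn}, whose output may depend on the reported numbers. Our lower bound covers them, at the price of allowing two agents to deviate together. To our knowledge, no tight bound was previously known for such mechanisms.

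The positive result rests on top trading cycles \cite{ss} and on the usual argument for its resistance to coalitions \cite{bird}. Bir\'o and Cs\'aji \cite{bc} use trading cycles to find half-integral matchings in the strong core under lexicographic preferences. Restrictions on rankings have a longer history. Alcalde and Barber\`a \cite{ab} study them for integral mechanisms, and CMFP corresponds to Eeckhout's sufficient condition for a unique stable matching \cite{eeck}. Bogomolnaia and Moulin \cite{bm} reconcile stability with incentives for dichotomous preferences. Kuwahara and Sugano \cite{ks} determine how many blocking pairs a group strategy-proof integral mechanism must leave in the worst case. Optimization over stable fractional matchings is treated in \cite{cfkv,crs}.

Our instances contain the cycle of opposed preferences familiar from Roth's proof \cite{roth}, and we use the standard monotonicity of single-parameter mechanisms \cite{myerson}. Our two-agent lemma is similar in spirit to the posted-price theorem of Hagerty and Rogerson \cite{hr}, with resistance to pairs in place of budget balance. The idea that two agents cannot both affect each other locally appears, for differentiable and non-bossy mechanisms, in Satterthwaite and Sonnenschein \cite{sson}. We make neither assumption.

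\section{Preliminaries and Overview of Main Results}

\subsection{Definitions}
There are $n$ men and $n$ women. The \emph{type} of an agent $a$ assigns a value $u_a(b)\ge0$ to each agent $b$ on the other side. It is \emph{strict} if these values are distinct. An \emph{instance} specifies a type for every agent.

\begin{definition}[Fractional Matching and Stability]
A fractional matching $\mu$ gives each man--woman pair a weight $\mu(a,b)=\mu(b,a)\ge0$, with $\sum_b\mu(a,b)\le1$ for every agent $a$. The utility of $a$ is $u_a(\mu)=\sum_b\mu(a,b)u_a(b)$. A pair $(a,b)$ \emph{blocks} $\mu$ if $u_a(b)>u_a(\mu)$ and $u_b(a)>u_b(\mu)$. The matching is \emph{stable} if no pair blocks it.
\end{definition}

\begin{definition}[Steepness]
Let $\underline u_a=\min_b u_a(b)$ and $\gamma\in(0,1)$. The type $u_a$ is \emph{$\gamma$-steep} if
\[
u_a(b')<u_a(b)\quad\Longrightarrow\quad u_a(b')-\underline u_a\le\gamma\,\bigl(u_a(b)-\underline u_a\bigr).
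\]
\end{definition}

A \emph{mechanism} on a class of instances assigns a fractional matching to each instance in the class. It is stable if each output is stable for the reported types. It is \emph{ordinal} if its output depends only on the rankings.

\begin{definition}[Manipulation]
A nonempty set $C$ of agents \emph{manipulates} a mechanism at an instance if some joint report of $C$, with all other agents truthful, strictly increases the true utility of every member of $C$. The mechanism is \emph{incentive compatible} (IC) if no single agent can manipulate it. It is \emph{coalition-proof} if no set can.
\end{definition}

In all our impossibility results, both true and reported instances lie in the stated class.

\subsection{Some Structural Observations}\label{sec:obs}
\begin{observation}\label{obs:admirer}
If $a$ is the unique first choice of $b$, then $u_a(\mu)\ge u_a(b)$ in every stable matching $\mu$.
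\end{observation}
\noindent Otherwise stability gives $u_b(\mu)\ge u_b(a)$. This forces $\mu(a,b)=1$, and so $u_a(\mu)=u_a(b)$.

\paragraph{Ring instances.}
Our lower bounds for strict preferences use one family of instances in $\D$, for $n\ge4$. The \emph{ring} consists of men $a_0,a_2$ and women $a_1,a_3$, with indices taken modulo $4$. Each $a_i$ has a separate \emph{admirer} $o_i$ outside the ring, whose first choice is $a_i$. Subject to this, the agents outside the ring have arbitrary fixed types allowed by $\D$.

Put $\gamma_i=\alpha$ for even $i$ and $\gamma_i=\beta$ for odd $i$. Fix any $\zeta$ with $0<\zeta\le\min\{\alpha,\beta\}$. For $\theta\in(0,\gamma_i]$, agent $a_i$ has two possible types, $A_i(\theta)$ and $B_i(\theta)$. Both have the values
\[
1,\ \theta,\ \theta\zeta,\ \dots,\ \theta\zeta^{n-3},\ 0
\]
in decreasing order. Their rankings are as follows, with unspecified positions filled in a fixed way that does not depend on $\theta$.
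\begin{center}
\begin{tabular}{c|ccc}
 & first (value $1$) & second (value $\theta$) & last (value $0$)\\\hline
$A_i(\theta)$ & $a_{i+1}$ & $a_{i-1}$ & unspecified\\
$B_i(\theta)$ & $a_{i+1}$ & $o_i$ & $a_{i-1}$
\end{tabular}
\end{center}
Let $\mu$ be a stable matching of a ring instance with parameters $\theta_0,\dots,\theta_3$, and write $z_i=\mu(a_i,a_{i+1})$. Both $a_{i-1}$ and $o_i$ rank $a_i$ first, so Observation \ref{obs:admirer} gives
\begin{equation}\label{eq:ir}
u_{a_i}(\mu)\ge\theta_i .
\end{equation}
Call $\mu$ \emph{rigid} if every $z_i$ belongs to $\{0,1\}$.

\begin{observation}\label{obs:rigid}
If $z_i=1$, then $z_{i-1}=0$. If $z_i=0$, then $z_{i-1}=1$ when $a_i$ has an $A$-type, and $z_{i-1}=0$ when $a_i$ has a $B$-type. Consequently:
\begin{enumerate}[label=(\alph*)]
\item if some $z_i$ belongs to $\{0,1\}$, then $\mu$ is rigid;
\item if $\mu$ is rigid, $a_{i+1}$ has an $A$-type and $a_{i+2}$ has a $B$-type, then $z_i=1$.
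\end{enumerate}
\end{observation}
\noindent The first claim is the capacity constraint of $a_i$. If $z_i=0$, then \eqref{eq:ir} forces $a_i$ to be wholly matched to the second choice, which gives the second claim and (a). In (b), both possible values of $z_{i+2}$ give $z_{i+1}=0$, and hence $z_i=1$.

When $a_i$ has a $B$-type, we can write
\begin{equation}\label{eq:linear}
u_{a_i}(\mu)=z_i+\theta_i(1-c_i),
\end{equation}
where $c_i\in[0,1]$ depends on $\mu$ but not on $\theta_i$. Explicitly, $1-c_i$ is the sum of the weights of $a_i$ on the partners in positions $2,\dots,n-1$, with coefficients $1,\zeta,\dots,\zeta^{n-3}$. One may think of $c_i$ as the part of the admirer's value that $a_i$ gives up. Neither ring neighbour occurs in this sum. Together with \eqref{eq:ir}, this gives
\begin{equation}\label{eq:cost}
c_i\ge z_i+z_{i-1},\qquad z_i\ge\theta_ic_i,\qquad\text{and hence}\qquad (1-\theta_i)z_i\ge\theta_iz_{i-1}.
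\end{equation}

\begin{observation}\label{obs:collapse}
If all four ring agents have $B$-types and $\prod_i\theta_i>\prod_i(1-\theta_i)$, then $z_i=c_i=0$ for every $i$.
\end{observation}
\noindent Multiplying the last inequality of \eqref{eq:cost} around the ring shows that some $z_i$ is zero. The same inequality makes all of them zero, and $z_i\ge\theta_ic_i$ then gives $c_i=0$.

If $\alpha+\beta>1$, the observation applies when every $a_i$ has type $B_i(\gamma_i)$. For $n=4$, that instance has a unique stable fractional matching, although no two agents rank each other first. Thus uniqueness does not imply CMFP, contrary to one direction of \cite[Theorem 3]{nn}. We do not use that theorem.

\subsection{Overview of Main Results}
Throughout, $\alpha,\beta\in(0,1)$. We begin with the positive result.

\begin{restatable}{theorem}{thmupper}\label{thm:upper}
Let $\alpha+\beta\le1$. At every instance of $\D$, and at every strict CMFP instance, Algorithm \ref{alg:ttc} returns a stable matching and cannot be manipulated by any coalition, even with unrestricted reports.
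\end{restatable}

\noindent Our main theorem shows that no mechanism tolerates larger parameters.

\begin{restatable}{theorem}{thmlower}\label{thm:lower}
Let $\alpha+\beta>1$ and $n\ge4$. Every stable mechanism on $\D$ can be manipulated by a single agent or by a coalition of two men.
\end{restatable}

\begin{corollary}
For $n\ge4$, a stable and coalition-proof mechanism on $\D$ exists if and only if $\alpha+\beta\le1$.
\end{corollary}

\noindent In two cases the coalition can be dispensed with.

\begin{restatable}{proposition}{propsingle}\label{prop:single}
Let $n\ge4$. (a) If $\alpha+\beta>1$, no ordinal mechanism on $\D$ is stable and IC. (b) If $\alpha,\beta\ge6/7$, no mechanism on $\D$ is stable and IC.
\end{restatable}

\noindent Finally, we allow ties.

\begin{restatable}{theorem}{thmties}\label{thm:ties}
Let $0<s\le\frac12$, let $N>32/s^2$ be an integer, and let $n\ge N^2+N+1$. No mechanism is stable and IC on the class of instances with $n$ agents per side and all values in $\{0,\,s^2/16,\,s,\,1\}$.
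\end{restatable}

\noindent Every type with these values is $s$-steep. Taking $s=\min\{\alpha,\beta,\frac12\}$ shows that strictness cannot be dropped from Theorem \ref{thm:upper} for any $\alpha$ and $\beta$, whatever mechanism is used.

\section{Results on Coalitional Manipulation}

\subsection{Possibility when $\alpha+\beta\le1$}\label{sec:upper}
\begin{algorithm}[ht]
\KwIn{An instance, with any ties broken by a fixed order}
\KwOut{A fractional matching $\mu$}
\While{agents remain}{
Each remaining agent points to the best remaining agent on the other side\;
Choose a directed cycle $Z$\;
For each $a\in Z$, let $\nu(a)$ be the agent to whom $a$ points\;
Remove the agents of $Z$\;
}
$\mu(m,w)\gets\alpha\cdot\mathbf 1[\nu(m)=w]+(1-\alpha)\cdot\mathbf 1[\nu(w)=m]$ for each man $m$ and woman $w$\;
\caption{Weighted trading cycles}\label{alg:ttc}
\end{algorithm}

The output is a convex combination of two perfect matchings. It does not depend on the order in which cycles are chosen. Indeed, a cycle persists until it is removed, and cycles removed before it do not point into it. Any run can therefore be rearranged to start with any cycle that is present initially, and induction applies. In particular, all cycles of a strict CMFP instance have length two.

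\thmupper*
\begin{proof}
We first show that
\begin{equation}\label{eq:content}
u_a(\mu)\ge u_a(b)\quad\text{for every partner $b\ne\nu(a)$ who is present when $a$ is removed.}
\end{equation}
On a cycle of length two this is clear, since $a$ is wholly matched to $\nu(a)$. Otherwise the instance is in $\D$. Let $\gamma=\alpha$ if $a$ is a man and $\gamma=\beta$ if $a$ is a woman. Agent $a$ is fully matched and has weight at least $\gamma$ on $\nu(a)$. Thus $u_a(\mu)\ge\underline u_a+\gamma(u_a(\nu(a))-\underline u_a)\ge u_a(b)$.

\emph{Stability.} Suppose that $(a,b)$ blocks, where $a$ is removed no later than $b$. By \eqref{eq:content}, $b=\nu(a)$, so they are removed together. By \eqref{eq:content} again, $a=\nu(b)$. Then $\mu(a,b)=1$, a contradiction.

\emph{Coalitions.} Suppose that $C$ manipulates, and let $\nu'$ be the resulting pointers. Let $Z$ be the first cycle of a truthful run that meets $C$. The earlier cycles contain only truthful agents, so we may remove them first in the manipulated run as well. Each $a\in Z$ likes $\nu(a)$ best among the agents then left. If $|Z|=2$, no agent of $Z$ can gain. Hence $|Z|\ge4$. By \eqref{eq:content}, each $a\in Z\cap C$ must still have positive weight on $\nu(a)$, that is,
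\begin{equation}\label{eq:edge}
\nu'(a)=\nu(a)\quad\text{or}\quad\nu'(\nu(a))=a .
\end{equation}
Let $Z'$ be the first cycle of the manipulated run that meets $Z$. All of $Z$ is present when $Z'$ is chosen, so every truthful $a\in Z\cap Z'$ has $\nu'(a)=\nu(a)$. Together with \eqref{eq:edge}, this shows that $Z\cap Z'$ is closed under $\nu$. Therefore $Z\subseteq Z'$, and \eqref{eq:edge} holds for all $a\in Z$.

Suppose that the first alternative holds for some $a\in Z$. Since $|Z|\ge4$, the second alternative fails for the predecessor of $a$, so the first holds there too. Then $\nu'=\nu$ on $Z$, and nobody in $Z$ gains. Otherwise $Z\subseteq C$ and the cycle is reversed. Each agent of $Z$ keeps the same two partners. The weight on the better one changes from $\alpha$ to $1-\alpha$ for men, and from $1-\alpha$ to $\alpha$ for women. They cannot all gain.
\end{proof}

\subsection{Impossibility when $\alpha+\beta>1$}\label{sec:lower}
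By Observation \ref{obs:collapse}, the ring carries no weight when all four agents value their admirers highly. We first show that, under an IC mechanism, any one agent can bring weight onto the ring by reporting a low enough value for the admirer. We then show that two agents who each have this power can manipulate together.

\subsubsection*{One Agent Can Put Weight on the Ring}
\begin{lemma}\label{lem:open}
Let $n\ge4$, and consider a stable IC mechanism on $\D$. For each $i$ there is $\theta\in(0,\gamma_i]$ such that $z_i>0$ when $a_i$ has type $B_i(\theta)$ and every other $a_j$ has type $B_j(\gamma_j)$.
\end{lemma}
\begin{proof}
In this proof, all types of ring agents are $A$-types or $B$-types. Two facts hold whenever the types of all agents other than $a_j$ are fixed.
\begin{enumerate}[label=(P\arabic*)]
\item If $z_j=1$ for one type of $a_j$, then $z_j=1$ for all types of $a_j$.
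\item If the output is rigid for all $A$-types of $a_j$, or for all $B$-types of $a_j$, then it is rigid for all types of $a_j$.
\end{enumerate}
Fact (P1) follows from IC, since all these types have the same unique first choice. For (P2), suppose that (P1) does not apply. Then $z_j=0$ throughout the given family, so its member with parameter $\theta$ has utility at most $\theta$. By IC, every report gives $z_j\le\theta$. As $\theta$ can be arbitrarily small, every report gives $z_j=0$. In either case, Observation \ref{obs:rigid}(a) gives rigidity.

The argument does not use the parity of the indices, so we take $i=0$. Suppose that the lemma fails. For $k\in\{0,1,2,3\}$, let $H_k$ be the statement that the output is rigid whenever $a_j$ has type $B_j(\gamma_j)$ for all $1\le j\le k$. Our supposition and (P2) give $H_3$.

We show that $H_k$ implies $H_{k-1}$ for $k\ge1$. Give $a_j$ the type $B_j(\gamma_j)$ for $1\le j\le k-1$. Assume for now that $a_{k+1}$ has an $A$-type and $a_{k+2}$ has a $B$-type. If $a_k$ reports $B_k(\gamma_k)$, the output is rigid by $H_k$, and $z_k=1$ by Observation \ref{obs:rigid}(b). By (P1), $z_k=1$ for every type of $a_k$, so the output is always rigid. Now (P2) removes the assumption on $a_{k+1}$. If $k\le2$, a second use of (P2) removes the assumption on $a_{k+2}$. If $k=3$, then $a_{k+2}=a_1$, and that assumption is part of $H_2$. This proves $H_{k-1}$.

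Thus $H_0$ holds: every ring instance has a rigid output. Consider the instance in which every $a_j$ has type $A_j(\gamma_j)$. If one agent $a_j$ switches to a $B$-type, Observation \ref{obs:rigid} gives in turn $z_{j+2}=1$, $z_{j+1}=0$ and $z_j=1$. By (P1), $z_j=1$ also holds before the switch. This is true for every $j$, which contradicts $z_0+z_1\le1$.
\end{proof}

\subsubsection*{A Lemma on Two Agents}
We now set matchings aside. Two agents have parameters $x,y\in[0,L]$. When both report truthfully, they receive quantities $p(x,y),q(x,y)$ and utilities $F(x,y),G(x,y)$. Each agent's utility for a fixed outcome is affine in that agent's parameter, with slope equal to the quantity received. Conditions (C1) and (C2) below exclude individual and joint manipulations, respectively.

\begin{lemma}\label{lem:two}
Let $L>0$ and $K\ge1$. There are no functions $F,G,p,q:[0,L]^2\to[0,1]$ with all four of the following properties.
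\begin{enumerate}[label=\textup{(C\arabic*)}]
\item For all $x,x',y,y'$, both of these inequalities hold:
\[
F(x,y)\ge F(x',y)+(x-x')\,p(x',y),\qquad G(x,y)\ge G(x,y')+(y-y')\,q(x,y').
\]
\item For all $x,x',y,y'$, at least one of these inequalities holds:
\[
F(x,y)\ge F(x',y')+(x-x')\,p(x',y'),\qquad G(x,y)\ge G(x',y')+(y-y')\,q(x',y').
\]
\item $F\le p\le Kq$ and $G\le q\le Kp$ everywhere.
\item $p$ vanishes on $[0,\delta]^2$ for some $\delta\in(0,L)$, while $p(x,0)>0$ for some $x<L$ and $p(0,y)>0$ for some $y<L$.
\end{enumerate}
\end{lemma}

The idea is that each agent can misreport slightly at a negligible cost, so the two cannot both be in a position to help each other. This lets us walk up and to the left without appreciably raising $F$ or lowering $G$. Near the boundary of the region where the quantities are positive, the walk shows that $G$ is much smaller than $F$. By symmetry $F$ is also much smaller than $G$, which is impossible.

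\begin{proof}
Suppose that such functions exist. By (C1), $p$ is nondecreasing in $x$, and $F$ is nondecreasing and $1$-Lipschitz in $x$. The same holds for $q$ and $G$ in $y$. By (C3), $p$ and $q$ are positive on the same set $R$, and $F=G=0$ outside $R$. It follows that $R$ is closed under increasing either coordinate. By (C4), there is $\ell\in(\delta,L)$ with $(\ell,0),(0,\ell)\in R$. The hypotheses are symmetric in the two agents. Moreover, whenever $x\ge x'$ and $y\ge y'$,
\begin{equation}\label{eq:grow}
F(x,y)\ge(x-x')\,p(x',y)\ge\frac{x-x'}{K}\,q(x',y)\ge\frac{x-x'}{K}\,q(x',y').
\end{equation}

\medskip\noindent\textbf{Step 1.} \emph{For each $\eps\in(0,1)$ there is $h_0>0$ with the following property. At every point $(x,y)$ with $x\ge\eps$ and $y\le L-\eps$, there is $h\in[h_0,\eps]$ such that}
\[
F(x,y+h)\le F(x,y)+\eps h\quad\text{(an \emph{up step})}\qquad\text{or}\qquad G(x-h,y)\ge G(x,y)-\eps h\quad\text{(a \emph{left step}).}
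\]

Put $\rho=\eps^2/2$, $J=\lceil1/\rho\rceil$ and $h_0=\eps\rho^J$. The $J$ numbers $q(x,y+\rho^j)-q(x,y+\rho^{j+1})$, for $1\le j\le J$, are nonnegative and sum to at most $1$. So some $r\in\{\rho,\dots,\rho^J\}$ satisfies $q(x,y+r)-q(x,y+\rho r)\le\rho$. By (C1) and $q\le1$,
\begin{align*}
G(x,y+r)&\ge G(x,y+\rho r)+(1-\rho)r\,q(x,y+\rho r)\\
&\ge G(x,y)+r\,q(x,y+r)-\eps^2r .
\end{align*}
Apply (C2) with true parameters $(x-\eps r,y)$ and reported parameters $(x,y+r)$. Its first alternative gives
\[
F(x,y)\ge F(x-\eps r,y)\ge F(x,y+r)-\eps r,
\]
which is an up step with $h=r$. Its second alternative gives
\[
G(x-\eps r,y)\ge G(x,y+r)-r\,q(x,y+r)\ge G(x,y)-\eps^2r,
\]
which is a left step with $h=\eps r$.

\medskip\noindent\textbf{Step 2.} \emph{There is $\eta>0$ such that $G(x,y)\le F(x,y)/2$ whenever $x\ge\delta$ and $F(x,y)\le\eta$.}

Choose an integer $T\ge2$ so large that $d=\delta/T$ satisfies
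\begin{equation}\label{eq:T}
\ell+2d\le L\qquad\text{and}\qquad d\,(T-1)^2\ge6KL .
\end{equation}
For $0\le j\le T$, let $x_j=jd$ and $y_j=\inf\{y:(x_j,y)\in R\}$. Then $\ell\ge y_0\ge\dots\ge y_T\ge\delta$, and $(x_j,y_j+d)\in R$. Define
\[
\eta=\frac{d}{3K}\,\min_{0\le j\le T}q(x_j,y_j+d)>0 .
\]
By \eqref{eq:grow}, for $0\le j<T$,
\begin{equation}\label{eq:low}
x\ge x_{j+1}\ \text{ and }\ F(x,y)\le2\eta\quad\Longrightarrow\quad y<y_j+d .
\end{equation}

For $0\le j\le T-2$, let \emph{column $j$} be the set of points with $x_{j+1}\le x<x_{j+2}$, and put $g_j=y_j-y_{j+2}+d>0$. Take a point $(x,y)$ in column $j$ with $F(x,y)\le2\eta$. For $0\le y'<y_{j+2}$, the point $(x,y')$ is outside $R$, so $G(x,y')=0$. Then (C1) gives $G(x,y)\le(y-y')\,q(x,y)$. Letting $y'$ tend to $y_{j+2}$ and using \eqref{eq:low} and (C3), we get
\begin{equation}\label{eq:slope}
G(x,y)\le Kg_j\,p(x,y).
\end{equation}
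The sum of the $g_j$ telescopes and is at most $y_0+y_1+\delta\le3L$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\sum_{j=0}^{T-2}\frac1{g_j}\ge\frac{(T-1)^2}{3L}.
\end{equation}

Now take a point with $x\ge\delta$ at which $F$ and $G$ have values $F_0\le\eta$ and $G_0$. We may assume that $G_0>0$. Fix a positive $\eps<\min\{1,d,\eta/L,G_0/L\}$. Starting at this point, take steps supplied by Step 1 for as long as $x\ge x_1$.

Up steps do not decrease $G$, and left steps do not increase $F$. While the walk is in the square, it has travelled at most $L$ in each direction. Every point reached therefore satisfies
\[
F\le F_0+\eps L\le2\eta\qquad\text{and}\qquad G\ge G_0-\eps L .
\]
If $x\ge x_1$, then $x>\eps$, and \eqref{eq:low} with $j=0$ gives $y<\ell+d\le L-\eps$. So the next step exists and stays in the square. Each step has length at least $h_0$, so the walk stops after finitely many steps, at a point with $x<x_1$.

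The walk crosses every column, using steps of length at most $\eps<d$. Hence the left steps that end in column $j$ have total length at least $d-\eps$. By (C1) and \eqref{eq:slope}, such a step of length $h$, ending at $(x,y)$, decreases $F$ by at least
\[
h\,p(x,y)\ge\frac{h\,(G_0-\eps L)}{Kg_j}.
\]
All up steps together increase $F$ by at most $\eps L$. Since $F$ is nonnegative at the end, \eqref{eq:cs} yields
\[
F_0+\eps L\ \ge\ (d-\eps)\,\frac{G_0-\eps L}{K}\cdot\frac{(T-1)^2}{3L}.
\]
Letting $\eps\to0$ and using \eqref{eq:T}, we obtain $F_0\ge2G_0$.

\medskip\noindent\textbf{Step 3.} By symmetry, and after decreasing $\eta$, we also have $F(x,y)\le G(x,y)/2$ whenever $y\ge\delta$ and $G(x,y)\le\eta$. The function $x\mapsto F(x,\delta)$ is continuous. It is zero at $x=\delta$, and it is positive at $x=L$ by \eqref{eq:grow} with $(x',y')=(\ell,0)$. Choose $x\ge\delta$ with $0<F(x,\delta)\le\eta$. At this point, Step 2 gives $G\le F/2\le\eta$, and the symmetric statement gives $F\le G/2\le F/4$. This is a contradiction.
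\end{proof}

\subsubsection*{Proof of the Lower Bound}
\thmlower*
\begin{proof}
Suppose that some stable mechanism admits neither kind of manipulation. Let $\theta^*$ be the smaller of the two parameters that Lemma \ref{lem:open} supplies for $i=0$ and $i=2$, and put $L=\alpha-\theta^*/2$. For $(x,y)\in[0,L]^2$, consider the ring instance with types
\[
B_0(\alpha-x),\quad B_1(\beta),\quad B_2(\alpha-y),\quad B_3(\beta).
\]
From the output on this instance, define
\[
p=c_0,\qquad q=c_2,\qquad F=z_0-(\alpha-x)c_0,\qquad G=z_2-(\alpha-y)c_2 .
\]
By \eqref{eq:cost}, $0\le F\le p\le1$ and $0\le G\le q\le1$. We verify the conditions of Lemma \ref{lem:two}.

Suppose that $a_0$ has true parameter $x$ and the two men report $(x',y')$. By \eqref{eq:linear}, his utility is
\[
(\alpha-x)+F(x',y')+(x-x')\,p(x',y').
\]
The analogous formula holds for $a_2$. So IC gives (C1), and the absence of a manipulation by $\{a_0,a_2\}$ gives (C2).

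By \eqref{eq:cost}, $c_{i+1}\ge z_i\ge\theta_ic_i$ for every $i$. Applying this twice gives $c_2\ge\beta\theta_0c_0$ and $c_0\ge\beta\theta_2c_2$. Since $\theta_0,\theta_2\ge\theta^*/2$, condition (C3) holds with $K=2/(\beta\theta^*)$.

Finally, take $0<\delta<\min\{L,\alpha+\beta-1\}$. For $x,y\le\delta$ and $i\in\{0,2\}$ we have $\theta_i+\beta>1$, which is equivalent to $\theta_i\beta>(1-\theta_i)(1-\beta)$. By Observation \ref{obs:collapse}, $p$ vanishes on $[0,\delta]^2$. Lemma \ref{lem:open} gives a point $(x,0)$ with $x<L$ at which $p\ge z_0>0$. It also gives a point $(0,y)$ with $y<L$ at which $q\ge z_2>0$, and so $p>0$ there too. Thus (C4) holds, contradicting Lemma \ref{lem:two}.
\end{proof}

Since $\zeta$ can be arbitrarily small, the obstruction lies entirely in the ratio between first and second choices. Requiring all later ratios to be much smaller would not remove it.

\section{Results on Manipulation by a Single Agent}

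\subsection{The Case of Strict Preferences}\label{sec:single}
\propsingle*
\begin{proof}
(a) By Observation \ref{obs:collapse}, $z_0=0$ when every $a_i$ has type $B_i(\gamma_i)$. An ordinal mechanism returns the same matching when $a_0$ reports any $B_0(\theta)$. This contradicts Lemma \ref{lem:open}.

(b) Put $t=6/7$ and $\zeta=10^{-4}$, and give every $a_i$ the type $A_i(t)$. The utility of this type is at most $z_i+tz_{i-1}+\zeta$. Since $\sum_iz_i\le2$, some ring agent has utility at most $(1+t)/2+\zeta<0.929$. After rotating the indices, call this agent $a_0$.

Let $a_0$ report $B_0(t)$, and consider the new output. By \eqref{eq:cost}, $z_3\le z_0/6$. By \eqref{eq:ir}, $z_i\ge t(1-z_{i-1})-\zeta$ for $i=1,3$. Together with $1-z_2\ge z_1$, this gives $z_3\ge t^2(1-z_0)-2\zeta$. The two bounds on $z_3$ imply $z_0\ge216/265-3\zeta$. The true utility of $a_0$ is therefore at least
\[
z_0+tz_3\ \ge\ t^3+(1-t^3)z_0-2\zeta\ \ge\ \frac{1728}{1855}-5\zeta\ >\ 0.93,
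\]
so $a_0$ manipulates.
\end{proof}

\subsection{The Case of Weak Preferences}\label{sec:ties}
Algorithm \ref{alg:ttc} uses first choices to single out, among all the suitors of an agent, the one who must receive a share. Ties can hide that suitor in a crowd. Most members of the crowd receive very little of their first choices, and IC prevents the mechanism from giving them more when they change their reports.

\thmties*
\begin{proof}
Suppose that a stable IC mechanism exists. Put $\sigma=s^2/16$ and $\xi=\sigma+2/N$, so that
\begin{equation}\label{eq:xi}
\xi<s^2/8\le s^2(1-s)^2/2 .
\end{equation}
The market contains a man $m^*$, a woman $w^*$, a set $X$ of $N^2$ further men and a set $Y$ of $N$ further women. Each agent of $X\cup Y$ has a separate admirer, who values that agent at $1$. This accounts for $N^2+N+1$ agents on each side. All values not specified, including those involving any additional agents, are zero.

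The \emph{default type} of a man in $X$ values every woman in $Y$ at $1$ and his admirer at $\sigma$. The default type of a woman in $Y$ values $m^*$ at $1$ and her admirer at $\sigma$. By Observation \ref{obs:admirer}, an agent of default type who has no weight on a first choice is wholly matched to the admirer.

For $m\in X$ and $w\in Y$, let $I(m,w)$ be the instance in which each agent on the cycle
\[
w^*\to m\to w\to m^*\to w^*
\]
has the \emph{cycle type}, which values the successor at $1$ and the predecessor at $s$. All other agents of $X\cup Y$ have default types.

\medskip\noindent\textbf{Claim.} \emph{List the cycle in order as $r_0,r_1,r_2,r_3$, starting anywhere. Consider an instance that differs from $I(m,w)$ only in the types of $r_0$ and $r_2$, and in which $r_3$ is the unique first choice of $r_2$. If its output has $\mu(r_0,r_1)\ge1-\xi/s$, then the output on $I(m,w)$ has $\mu(r_2,r_3)>\frac12$.}

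First give $r_0$ the cycle type. By IC, $r_0$ now has utility at least $1-\xi/s$. This utility is at most $1-(1-s)(1-\mu(r_0,r_1))$, so
\[
\mu(r_3,r_0)\le1-\mu(r_0,r_1)\le\frac{\xi}{s(1-s)} .
\]
Observation \ref{obs:admirer} gives $\mu(r_3,r_0)+s\,\mu(r_2,r_3)\ge s$. Hence $\mu(r_2,r_3)\ge1-\xi/(s^2(1-s))$. Now give $r_2$ the cycle type, which produces $I(m,w)$. The same use of IC gives $1-\mu(r_2,r_3)\le\xi/(s^2(1-s)^2)$. By \eqref{eq:xi} this is less than $\frac12$, proving the claim.

\medskip\noindent\textbf{The women's side.} Fix $w\in Y$. Give all of $X\cup Y$ default types. Let $m^*$ value $w^*$ at $1$ and $w$ at $s$, and let $w^*$ value every man in $X$ at $1$. The total weight between $X$ and $Y$ is at most $N$. So more than half of the men in $X$ have weight at most $2/N$ on $Y$, and hence utility at most $\xi$.

Take such a man $m$ and change his type to the cycle type of $I(m,w)$. By IC for his default type, the new output has $\mu(m,w)\le\xi$. We show that $\mu(w^*,m)\ge1-\xi/s$.
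\begin{itemize}
\item Suppose that $w^*$ has utility less than $1$. Since $(m,w^*)$ does not block, $\mu(m,w)+s\,\mu(m,w^*)\ge s$, which gives the bound.
\item Suppose that $w^*$ has utility $1$. Then all her weight is on $X$, so $\mu(m^*,w^*)=0$. By Observation \ref{obs:admirer}, $\mu(m^*,w)=1$. Every other woman in $Y$ is therefore wholly matched to her admirer. No weight is left between $X$ and $Y$, so every man in $X\setminus\{m\}$ is wholly matched to his admirer. Hence $\mu(w^*,m)=1$.
\end{itemize}
The claim applies with $r_0=w^*$ and $r_2=w$. Thus, for each $w$ and more than half of all $m$, the output on $I(m,w)$ has $\mu(m^*,w)>\frac12$.

\medskip\noindent\textbf{The men's side.} Fix $m\in X$. Give all of $X\cup Y$ default types. Let $w^*$ value $m$ at $1$ and $m^*$ at $s$, and let $m^*$ value only $w^*$, at $1$. More than half of the women in $Y$ have weight at most $2/N$ on $m^*$, and hence utility at most $\xi$.

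Take such a woman $w$ and change her type to the cycle type of $I(m,w)$. By IC, the new output has $\mu(m^*,w)\le\xi$. We show that $\mu(m,w)\ge1-\xi/s$.
\begin{itemize}
\item Suppose that $m$ has utility less than $1$. Since $(m,w)$ does not block, $\mu(m^*,w)+s\,\mu(m,w)\ge s$, which gives the bound.
\item Suppose that $m$ has utility $1$. Then all his weight is on $Y$, so $\mu(m,w^*)=0$. By Observation \ref{obs:admirer}, $\mu(m^*,w^*)=1$. Every woman in $Y\setminus\{w\}$ is therefore wholly matched to her admirer. Hence $\mu(m,w)=1$.
\end{itemize}
The claim applies with $r_0=m$ and $r_2=m^*$. Thus, for each $m$ and more than half of all $w$, the output on $I(m,w)$ has $\mu(m^*,w^*)>\frac12$.

\medskip
Each of the two conclusions holds for more than half of the pairs in $X\times Y$, so some pair satisfies both. In that instance the total weight of $m^*$ exceeds $1$, a contradiction.
\end{proof}

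\section{Conclusions and Future Work}
The guarantee that Narang and Narahari obtained on CMFP can be extended to all strict rankings if utilities are steep enough. With at least four agents per side, the exact requirement is $\alpha+\beta\le1$. An ordinal rule attains this bound, and our main theorem shows that access to cardinal reports cannot improve it, even if coalitions have at most two members. With ties, no steepness is sufficient in large markets.

Two questions remain. The first is whether some cardinal mechanism is stable and IC on $\D$, for all $n$, at some pair with $\alpha+\beta>1$. For $\alpha=\beta$, our results place the threshold between $1/2$ and $6/7$, and show that any mechanism beyond $1/2$ must be vulnerable to a pair of agents. The second concerns the number of utility values. Binary utilities permit stability together with IC \cite{bm}, and four suitably separated values do not. Our proof needs the small value $s^2/16$, so it does not settle the case of values $\{0,s,1\}$ with $s$ small.

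\end{document}
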